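# Duality of Rank and Shape Distances and the Critical Width of Representational Similarity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Representational similarity analysis (RSA) commonly scores two neural representations by the rank correlation of their pairwise distances. Shape distances instead measure the residual left by an explicit alignment. We prove that these two measures control each other, and we determine how this control depends on network width. Consider $M$ stimuli, a reference with $N\ge2$ neurons and a regular, full-dimensional response distribution, and an arbitrary second representation with $n>N$ neurons. After a small fraction of stimuli is discarded, their shape distance is at most $\mathrm{poly}(n)\,(1-\tau+M^{-1/2})^{1/(2p)}$. Here $\tau$ is Kendall's correlation, and $p$ is the largest degree for which the polynomials on the sphere $S^{N-1}$ span at most $n$ dimensions. The exponent on $1-\tau$ is optimal for every $N$ and $n$. For fixed $N$ and Gaussian or uniform references, this gives a critical width of order $(\log M/\log\log M)^{N-1}$. Below it, a perfect RSA score forces the shapes to agree. Above it, a perfect score is compatible with nearly orthogonal shapes.

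## 1 Introduction

Methods for comparing neural representations mostly do one of two things. Some fit a map between neural dimensions, and others compare stimulus-by-stimulus matrices. Harvey, Larsen and Williams [1] showed that shape distances belong to both families, since they equal Bures distances between kernel matrices. They asked whether other measures admit similar dualities. Later work linked linear forms of RSA to centered kernel alignment (CKA) [2], and Procrustes distance to linear decoding [3].

These results do not cover a standard form of RSA, in which dissimilarity matrices are compared by *rank* correlation [4, 5]. Ranks discard an unknown monotone transformation of the distances. Whether they still determine shape is an old question in psychology. Shepard [6] argued that they do when there are many stimuli, and this was later proved for two configurations of the same dimension [7, 8]. But RSA is routinely used to compare systems of different sizes, and with enough dimensions ranks say almost nothing about shape.

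Here we determine what happens between these extremes. We prove an approximate duality between rank-based RSA and shape distance at all widths, with constants polynomial in the widths. Its Hölder exponent is a step function of the larger width, with steps at the dimensions of spaces of spherical polynomials. Every step is attained.

Section 2 reviews the two kinds of measure. Section 3 states the duality and its optimality, and Section 4 derives the critical width. Section 5 contrasts these results with CKA. All proofs are in Appendix A.

## 2 Review of Shape and Rank-Based (Dis)similarity Measures

Let $X\in\mathbb R^{M\times N}$ and $Y\in\mathbb R^{M\times n}$ hold the responses of two networks to $M\ge3$ stimuli, with rows $x_i$ and $y_i$. We call $X$ the reference. We take $n\ge N\ge2$ and pad with zero columns when needed. A bar denotes column centering.

### 2.1 Measures that align neural dimensions

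The **Procrustes distance** and **Riemannian shape distance** [9] are
$$
\mathcal P(X,Y)=\min_{U^\top U=I}\|\bar X-\bar YU\|_F,\qquad
\theta(X,Y)=\cos^{-1}\frac{\|\bar X^\top\bar Y\|_*}{\|\bar X\|_F\|\bar Y\|_F}.
$$
Let $K_X=\bar X\bar X^\top$. The duality of [1] states that $\mathcal P$ is the Bures distance between $K_X$ and $K_Y$. That distance is at most $\|K_X^{1/2}-K_Y^{1/2}\|_F$, so the Powers–Størmer inequality [10] gives the first of two relations we will use:
$$
\mathcal P(X,Y)^2\le\|K_X-K_Y\|_*,\qquad
\sin\theta(X,Y)=\min_{s\ge0}\frac{\mathcal P(sX,Y)}{\|\bar Y\|_F}.\tag{1}
$$

One outlying response can dominate a shape while barely affecting ranks. We therefore use the **trimmed shape distance**
$$
\theta_\eta(X,Y)=\min_{|I|\ge(1-\eta)M}\theta(X_I,Y_I),
$$
where $X_I$ and $Y_I$ keep the stimuli in $I$.

### 2.2 Measures that rank stimulus-by-stimulus distances

Each representation has $L=\binom M2$ pairwise Euclidean distances, which we assume are distinct. Let $r^X_{ij},r^Y_{ij}\in\{1/L,\dots,1\}$ be their normalized ranks. **Rank-based RSA** reports Kendall's correlation $\tau$ or Spearman's correlation $\rho$ between these lists. The total displacement of a permutation lies between one and two times its number of inversions [11]. With Cauchy–Schwarz, this gives
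$$
2\operatorname{mean}|r^X-r^Y|\le1-\tau\le6\operatorname{mean}|r^X-r^Y|,\qquad 1-\tau\le3\sqrt{1-\rho}.\tag{2}
$$

**Ordinal embedding.** Suppose $\tau=1$ and $n=N$. Kleindessner and von Luxburg [7] proved that $Y$ approaches a similar copy of $X$ as the points fill a domain. Arias-Castro [8] bounded the error by the fill distance, which is roughly $M^{-1/N}$ for random points. See [12, 13] for further results, and [14] for noisy comparisons with a known link function. At the other extreme, every ordering of the distances can be realized by a nearly regular simplex in dimension $M-1$ (see [15]). In Hilbert space, the metric transforms of Schoenberg and von Neumann [16, 17] can preserve all ranks while changing shape. We know of no earlier result giving the stability exponent, or the width at which recovery fails, for $N<n<M-1$.

## 3 Duality of Shape and Rank Distances

Call a law $\mu$ on $\mathbb R^N$ **$\kappa$-regular**, for $\kappa\ge1$, if it is the law of $h+\sigma\xi$ for some $\sigma>0$. Here $\xi$ is standard Gaussian, $h$ is independent of $\xi$, and $h$ satisfies the Poincaré inequality
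$$
\operatorname{Var}G(h)\le\kappa^2\sigma^2\,\mathbb E|\nabla G(h)|^2\quad\text{for all smooth }G.
$$
Every Gaussian whose covariance has condition number at most $\kappa^2$ is $\kappa$-regular. So is the output of any $\kappa\sigma$-Lipschitz network with standard Gaussian inputs and additive Gaussian output noise of level $\sigma$.

The polynomials of degree at most $q$, restricted to $S^{N-1}$, form a space of dimension
$$
d_q=\binom{N+q-1}{q}+\binom{N+q-2}{q-1}.
$$
Let $p=p(n)$ be the least positive integer with $n<d_{p+1}$. For $n>N$ this means $d_p\le n<d_{p+1}$. For example, $p=1$ when $n<N(N+3)/2$. For a planar reference and $n\ge3$, we have $p=\lfloor(n-1)/2\rfloor$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n\ge N\ge2$ and $0<\eta\le1/2$, and draw the rows of $X$ independently from a $\kappa$-regular law. With probability at least $1-\eta$, every $Y\in\mathbb R^{M\times n}$ with distinct pairwise distances satisfies*
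$$
\theta_\eta(X,Y)\le(n\kappa/\eta)^C\,\big(1-\tau+M^{-1/2}\big)^{1/(2p)}\tag{3}
$$
*and*
$$
1-\tau\le(n\kappa/\eta)^C\,\big(\theta(X,Y)+M^{-1/2}\big).\tag{4}
$$

No smoothness is required of $Y$, and it may be chosen after seeing $X$. Inequality (4) is easy. Inequality (3) rests on the following lemma, in which $B_r\subset\mathbb R^N$ is the centered ball of radius $r$.

**Lemma 1.** *Let $f:B_1\to\mathbb R^n$ and $g:[0,2]\to[0,1]$ be Borel functions with*
$$
\big|\,|f(z)-f(z')|^2-g(|z-z'|)\,\big|\le\varepsilon\quad\text{for all }z,z'\in B_1.
$$
*Then for some $a\ge0$ we have $|g(t)-at^2|\le n^C\varepsilon^{1/p}$ on $[0,1/4]$, where $C$ is absolute.*

The exponent arises as follows. Differentiating a smoothed copy of $f$ by harmonic polynomials and by the Laplacian gives $d_{p+1}$ nearly orthogonal vectors in $\mathbb R^n$. One of them must be short. Their lengths are nearly log-convex in the degree, so a short vector at degree $p+1$ bounds the curvature of $f$, at the cost of a $p$-th root. The rest of the proof extracts the uniform hypothesis of the lemma from a rank correlation, which constrains only typical pairs in a finite sample.

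The exponent cannot be improved for any regular reference.

**Theorem 2.** *Fix a regular law $\mu$ and $n>N$, and let $p=p(n)$. For every sufficiently small $\omega>0$ there is a smooth $f:\mathbb R^N\to\mathbb R^n$ such that, with $y_i=f(x_i)$, almost surely for all large $M$,*
$$
\theta_{1/2}(X,Y)\ge c\,\omega,\qquad 1-\tau\le3\sqrt{1-\rho}\le\omega^{2p}\log^C(1/\omega).
$$
*Here $c,C>0$ depend only on $\mu$ and $n$.*

Together with (2), the theorems show that the optimal exponent is exactly $1/(2p)$ for $1-\tau$ and exactly $1/(4p)$ for $1-\rho$.

## 4 Asymptotic Analysis of Rank/Shape Distances

**Many stimuli ($M\to\infty$).** With both widths fixed, perfect rank agreement forces $\theta_\eta=O(M^{-1/(4p)})$. Shepard's principle therefore holds at every fixed width, without knowledge of the reference dimension.

**Many neurons ($N\to\infty$).** Suppose $n\le N^k$ for a fixed integer $k$. Then $p\le k$ for large $N$. If $\kappa$ is polynomial in $N$, polynomially many stimuli suffice for ranks to determine the trimmed shape. Bounds based on filling the domain require exponentially many.

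**Many stimuli and a growing second network ($M,n\to\infty$).** For fixed $N$, the degree $p$ grows like $n^{1/(N-1)}$. Bound (3) becomes vacuous near the width
$$
n_M=\left(\frac{\log M}{\log\log M}\right)^{N-1}.
$$
Recovery does fail at this order.

**Theorem 3.** *Fix $N\ge2$, and draw the rows of $X$ independently from a nondegenerate Gaussian or from the uniform law on a convex body.*

*(a) There is $c>0$ such that, with probability tending to one, every $Y$ of width at most $c\,n_M$ with $\tau=1$ has $\theta_{1/\log M}(X,Y)\le1/\log M$.*

*(b) For each $\varepsilon>0$ there is $C_\varepsilon$ such that, with probability tending to one, some $Y$ of width at most $C_\varepsilon n_M$ has $\tau=1$ and $\theta_{1/2}(X,Y)\ge\pi/2-\varepsilon$.*

For a planar reference, $O(\log M/\log\log M)$ neurons can thus reproduce the entire ordering of the $\binom M2$ distances while having almost no shape similarity to the reference.

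## 5 Theoretical Comparison with CKA

Linear CKA [18] is the cosine of the angle between $K_X$ and $K_Y$. Scale both kernels to unit Frobenius norm. Their difference has rank at most $2n$ and their traces are at least one, so (1) gives
$$
\sin^2\theta\le2\sqrt{n\,(1-\mathrm{CKA})}.
$$
As in the envelope of [1], width enters only through a prefactor, and a perfect CKA score forces equal shapes at every width. For rank-based RSA, width changes the exponent. The first change occurs at $n=N(N+3)/2$. From there on, extra neurons can hide curvature inside the monotone transformation that ranks discard.

## 6 Discussion

Rank-based RSA controls the error of an explicit alignment, and Theorems 1 and 2 give the exact exponent of this control. A high score is weaker evidence of a shared shape when one system is much wider than the other.

Some assumptions on the reference are necessary. For $N=1$, the helix $x\mapsto(x,\cos x,\sin x)$ preserves all ranks. For a reference on the unit sphere, so does $x\mapsto(x,xx^\top/2)$. The theorems therefore do not extend to arbitrary noiseless neural manifolds.

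We have not optimized the power $C$ or the sampling term $M^{-1/2}$, so the bounds describe scaling and are not meant as numerical error bars. The critical width is determined up to constant factors. Its leading constant, and its behavior when $N$ grows with $M$, remain open.

## A Proofs

In A.1–A.4, the constants $c,C>0$ are absolute and may change between lines. Note that $p,N\le n$. We write $\langle P\rangle$ for the average of $P$ over $S^{N-1}$.

### A.1 Proof of Lemma 1

For signed measures $\nu,\nu'$ on $B_1$ of total mass zero, expanding squared distances gives
$$
\left|\Big\langle\int f\,d\nu,\int f\,d\nu'\Big\rangle+\frac12\iint g(|z-z'|)\,d\nu\,d\nu'\right|\le\frac\varepsilon2\|\nu\|\,\|\nu'\|,\tag{5}
$$
where the norms are total variation norms.

Take a smooth radial probability density supported in $B_1$ whose gradient has $L^1$ norm at most $2N$. Shrink it by a factor $p+1$, and let $\chi$ be the convolution of $p+1$ copies. Each derivative of $\chi$ of order $k\le p+1$ has $L^1$ norm at most $(2N(p+1))^k$. Write $\chi_s=s^{-N}\chi(\cdot/s)$.

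Call a polynomial $P$ *normalized* if it is homogeneous of degree $k\in[1,p+1]$ and $\langle P^2\rangle\le1$. Homogeneous polynomials of degree $k$ form a rotation-invariant space of dimension at most $N^k$, so $|P|\le N^{k/2}$ on the sphere. By polarization, the absolute values of its coefficients sum to at most $(eN^{3/2})^k$. Hence $\|P(\partial)\chi\|_1\le n^{Ck}$.

**Step 1: smoothed copies of $f$ are nearly affine.** Fix $s\le1/8$ and $x\in B_{7/8}$, and put
$$
v_P=\int f(x-sz)\,P(\partial)\chi(z)\,dz=s^{\deg P}P(\partial)(f*\chi_s)(x).
$$
Let $\varepsilon'=n^{Cp}\varepsilon$. By (5), for normalized $P,P'$ the inner product $\langle v_P,v_{P'}\rangle$ is within $\varepsilon'/(n+1)$ of $\mathcal L\big(P(\zeta)P'(-\zeta)\big)$, where
$$
\mathcal L(R)=-\frac12\int g(s|z|)\,R(\partial)(\chi*\chi)(z)\,dz.
$$
We may assume $4p\varepsilon'\le1$, since otherwise the lemma holds with $a=0$.

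The functional $\mathcal L$ is orthogonally invariant. Set $m_k=(-1)^k\mathcal L(|\zeta|^{2k})$, which does not depend on $x$. When the degrees of $P$ and $P'$ sum to $2k$,
$$
\mathcal L\big(P(\zeta)P'(-\zeta)\big)=\pm m_k\langle PP'\rangle,
$$
with a plus sign for equal degrees. The value is zero when the sum is odd.

Consider $|\zeta|^2$ together with orthonormal bases of the harmonic polynomials of degrees $1,\dots,p+1$. These $d_{p+1}>n$ polynomials are orthonormal on the sphere. For any $n+1$ of them, the Gram matrix of the vectors $v_P$ is singular. It is also within $\varepsilon'$ in operator norm of a diagonal matrix with entries among $m_1,\dots,m_{p+1}$. So there is a least $j\le p+1$ with $m_j\le3p\varepsilon'$.

Suppose $j\ge3$, and put $b_k=\max(m_k,0)+\varepsilon'$. For $2\le k<j$, take a unit harmonic $P$ of degree $k-1$. Cauchy–Schwarz for $v_P$ and $v_{|\zeta|^2P}$ gives $m_k-\varepsilon'\le\sqrt{b_{k-1}b_{k+1}}$. Since $m_k>3p\varepsilon'$,
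$$
b_k\le(1+1/p)\sqrt{b_{k-1}b_{k+1}}.
$$
Thus $b_2/b_1\le e^2b_{k+1}/b_k$ for every $k<j$. Multiplying these inequalities and using $b_1\le n^C$ and $b_j\le4p\varepsilon'\le1$, we get
$$
b_2\le e^2\,b_1^{1-1/(j-1)}\,b_j^{1/(j-1)}\le n^C\varepsilon^{1/p}.
$$
In all cases, then, $\min(m_1,m_2)\le n^C\varepsilon^{1/p}$. Put $w=n^C\varepsilon^{1/(2p)}$. Taking $P=\zeta_i$ or $P=\zeta_i\zeta_l$ shows that for each $s\le1/8$,
$$
\sup_{B_{7/8}}s|\nabla(f*\chi_s)|\le w\quad\text{or}\quad\sup_{B_{7/8}}s^2|\nabla^2(f*\chi_s)|\le w.\tag{6}
$$

**Step 2: comparing scales.** Let $f_s=f*\chi_s*\chi_s$ on $B_{3/4}$. By (6), $f_{1/8}$ is within $Cw$ of an affine map. The function $\partial_s\chi_s$ is radial with integral zero, so it annihilates affine maps. It is supported in $B_s$ and has $L^1$ norm at most $n^C/s$. Hence (6) gives
$$
|\partial_sf_s|=2\,|(f*\chi_s)*\partial_s\chi_s|\le n^Cw/s.\tag{7}
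$$

**Step 3: removing the smoothing.** Let $v=f-f_{1/8}$ and $V=\sup_{B_{3/4}}|v|$. By (5), $\langle v(x),v(x')\rangle$ is within $2\varepsilon$ of a function of $|x-x'|$. In particular, $|v(0)|\ge V-2\sqrt\varepsilon$.

Place $21^n+1$ equally spaced points on a radius of $B_{1/4}$. By a volume bound in $\mathbb R^n$, two of them have images under $v$ within $V/10$ of each other. Their distance $t$ lies in $[21^{-n}/4,\,1/4]$. Every pair at distance $t$ then has images within $V/10+4\sqrt\varepsilon$.

Because $N\ge2$, for each $x\in B_t$ some point lies at distance $t$ from both $0$ and $x$. Therefore $|v(x)-v(0)|\le V/5+8\sqrt\varepsilon$ on $B_t$. On the other hand,
$$
\big|(v*\chi_{t/2}*\chi_{t/2})(0)\big|\le|f_{t/2}(0)-f_{1/8}(0)|+Cw\le n^Cw,
$$
by integrating (7) over a logarithmic range of at most $n\log21$. It follows that $V\le V/5+10\sqrt\varepsilon+n^Cw$. So $f$ is within $n^Cw$ of an affine map on $B_{3/4}$.

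**Step 4: identifying $g$.** Let $u\perp u'$ with $|u+u'|\le1/4$. Step 3 gives
$$
|f(u+u')-f(u)-f(u')+f(0)|^2\le n^Cw^2.
$$
Put $\gamma(t)=g(\sqrt t)$ and $T=1/16$. By (5),
$$
|\gamma(t+t')-\gamma(t)-\gamma(t')|\le E:=n^Cw^2\quad\text{whenever }t+t'\le T.
$$
Let $a=\gamma(T)/T$ and $\gamma_0(t)=\gamma(t)-at$, and let $W=\sup_{[0,T]}|\gamma_0|$. For $t\le T/2$, doubling gives $|\gamma_0(t)|\le(W+E)/2$. For $t\ge T/2$, we have $|\gamma_0(t)|\le|\gamma_0(T-t)|+E$. Hence $W\le3E$. ∎

### A.2 Two facts about low-rank kernels

Both facts use the maximal-volume principle [19]. The second is an approximate form of Menger's criterion for Euclidean embeddability.

**Lemma 2.** *Let $E$ be a symmetric kernel on a probability space, with zero diagonal and rank at most $r$. Suppose $|E|\le\varepsilon$ outside a set of pairs of probability at most $\beta\in(0,1]$. Then $|E|\le r^2\varepsilon$ on $G\times G$ for some set $G$ of probability at least $1-2r\sqrt\beta$.*

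*Proof.* Draw $k=\lfloor\beta^{-1/2}\rfloor$ independent reference points. Let $G$ consist of the points whose row $E(x,\cdot)$ is a combination of at most $r$ reference rows with coefficients in $[-1,1]$.

Among any $k+1$ rows, a basis of maximal volume represents all the others in this way, by Cramer's rule. By exchangeability, the expected measure of $G^c$ is at most $r/(k+1)$. With probability at least $1/2$, all reference pairs have $|E|\le\varepsilon$. Some such draw has $G^c$ of measure at most $2r\sqrt\beta$. Now expand $E(x,x')$ in both arguments. ∎

Let $D$ be a bounded symmetric kernel with zero diagonal. A set is *$\varepsilon$-realizable* if it maps into $\mathbb R^n$ with all squared distances within $\varepsilon$ of $D$. Given a base point $z_0$, put
$$
K(z,z')=\tfrac12\big(D(z,z_0)+D(z',z_0)-D(z,z')\big),\qquad\lambda=3(n+2)\varepsilon.
$$
For an $n$-tuple $\mathbf s$, with repetitions allowed, define $f_{\mathbf s}(z)=(K_{\mathbf{ss}}+\lambda I)^{-1/2}K_{\mathbf sz}\in\mathbb R^n$.

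**Lemma 3.** *Suppose that any $n+3$ points of a set $Z\ni z_0$ are $\varepsilon$-realizable, where $\varepsilon>0$. If $\det(K_{\mathbf{ss}}+\lambda I)$ is at least half its supremum over $Z^n$, then $f_{\mathbf s}$ realizes $D$ on all of $Z$ with error at most $Cn^2\varepsilon$.*

*Proof.* On any tuple of at most $n+2$ points, $K$ is within $\lambda/2$ in operator norm of a positive semidefinite matrix of rank at most $n$. So $K+\lambda I$ is positive definite on such tuples.

Let $\Gamma$ be this matrix for $(\mathbf s,z)$, and let $e(z)=\det\Gamma/\det(K_{\mathbf{ss}}+\lambda I)$. The least eigenvalue of $\Gamma$ is at most $3\lambda/2$. The cofactor formula gives
$$
\frac2{3\lambda}\le\operatorname{Tr}\Gamma^{-1}\le\frac{2(n+1)}{e(z)}.
$$
The $2\times2$ Schur complement for $(\mathbf s,z,z')$ is positive definite, with diagonal entries $e(z)$ and $e(z')$. Hence $|K(z,z')-\langle f_{\mathbf s}(z),f_{\mathbf s}(z')\rangle|\le3(n+1)\lambda$, including when $z=z'$. Finally, $D(z,z')=K(z,z)+K(z',z')-2K(z,z')$. ∎

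### A.3 From typical pairs to a global similarity

Rescale and translate so that $\sigma=1$ and $\mathbb Eh=0$. Then $\mu$ and $\mu\otimes\mu$ satisfy the Poincaré inequality with constant $2\kappa^2$, and $\mathbb E|x|^2\le2N\kappa^2$.

Put $\Lambda=n\kappa/\eta$ and $\alpha=\Lambda^{-A}$, where $A$ is a large absolute constant. We use two conventions, whose constants do not depend on $A$.

- $O^*(u)$ denotes a quantity of size at most $\alpha^{-C}u$.
- An event is *rare* if its probability is at most $\Lambda^C\alpha^c$.

A union of $\Lambda^C$ rare events is rare. Only finitely many pairs $(C,c)$ occur below, so we can choose $A$ to make every rare event have probability less than $\min(\eta,10^{-3})$.

**Lemma 4.** *Let $x\sim\mu$.*

*(i) For fixed $x'$, both $|x-x'|$ and $|x-x'|^2$ have densities bounded by $1$.*

*(ii) Let $\psi$ be a translation of length at most $4$, or a rotation with $\|\psi-I\|\le\alpha/\Lambda$. If $\{x\in G\}$ is rare, so is $\{\psi x\in G\}$. The same holds when $\psi$ acts on both members of an independent pair.*

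*(iii) Let $G$ be a real Borel function and $s>0$. Suppose $\{|G(x+u)-G(x)|>s\}$ is rare, uniformly over $|u|\le1/16$. Then $G(x)$ is within $s/\alpha$ of any of its medians outside a rare event.*

*Proof.* (i) Given $h$, these laws are Poisson mixtures of chi or chi-square laws with at least two degrees of freedom.

(ii) Condition on $h$. By Cauchy–Schwarz, shifting a standard Gaussian by $u$ turns a probability $\beta$ into at most $e^{|u|^2/2}\sqrt\beta$. A rotation acts on the conditional law as a shift by $(\psi-I)h$. By Chebyshev's inequality, this shift has length at most one except with probability $\alpha^2$. Now average over $h$.

(iii) Clip $\alpha(G-\operatorname{median}G)/s$ to $[-1,1]$ and call the result $G_0$. Then
$$
\mathcal E:=\sup_{|u|\le1/16}\mathbb E|G_0(x+u)-G_0(x)|^2\le\Lambda^C\alpha^c.
$$
Let $G_1$ be the average of $G_0$ over balls of radius $1/16$. We have $\mathbb E|G_0-G_1|^2\le\mathcal E$. Writing $\nabla G_1$ as an integral over the boundary sphere gives $\mathbb E|\nabla G_1|^2\le CN^2\mathcal E$. The Poincaré inequality yields $\operatorname{Var}G_0\le CN^2\kappa^2\mathcal E$. Since zero is a median of $G_0$, we have $\mathbb P(|G_0|=1)\le4\operatorname{Var}G_0$. ∎

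**Lemma 5.** *Let $f:\mathbb R^N\to\mathbb R^n$ be Borel, and put $D(x,x')=|f(x)-f(x')|^2$. Let $0<\varepsilon\le1$ and $0\le\varphi=O^*(1)$. Suppose that, for independent $x,x'\sim\mu$,*
$$
D(x,x')=\varphi(|x-x'|)+O^*(\varepsilon)
$$
*outside a rare event. Then there is a map $S(x)=\sqrt a\,Ux+b$, with $a\ge0$ and $U^\top U=I$, such that $|f(x)-S(x)|=O^*(\varepsilon^{1/(2p)})$ outside a rare event.*

*Proof.* **A uniform local model.** Let $\psi$ be as in Lemma 4(ii). The kernel $D(x,x')-D(\psi x,\psi x')$ has rank at most $2n+4$, and it is $O^*(\varepsilon)$ outside a rare event. By Lemma 2, it is $O^*(\varepsilon)$ on all of $G\times G$, where $G^c$ is rare. For fixed $v\in B_2$, both $x$ and $x+v$ lie in $G$ outside a rare event. In that case,
$$
D(x,x+v)=D(\psi x,\psi(x+v))+O^*(\varepsilon).\tag{8}
$$

Let $\hat g(v)$ be the least median of $D(x,x+v)$. Using (8) for translations, Lemma 4(iii) shows that $D(x,x+v)=\hat g(v)+O^*(\varepsilon)$ outside a rare event. Using (8) for a small rotation, with Lemma 4(ii), gives the deterministic bound $|\hat g(\psi v)-\hat g(v)|=O^*(\varepsilon)$. Any two directions are connected by $O^*(1)$ small rotations. So, with $g(t)=\hat g(te_1)$, for all fixed $z,z'\in B_1$ we have
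$$
D(x+z,x+z')=g(|z-z'|)+O^*(\varepsilon)\tag{9}
$$
outside a rare event. Also $g(0)=0$, and $g=O^*(1)$ by the triangle inequality through an independent point.

For any $n+3$ points of $B_1$, some $x$ satisfies (9) for all their pairs. Lemma 3 therefore gives a single Borel map $B_1\to\mathbb R^n$ that realizes $g(|z-z'|)$ with uniform error $O^*(\varepsilon)$. Put $w=\varepsilon^{1/(2p)}$. After rescaling $g$, Lemma 1 gives
$$
g(t)=at^2+O^*(w^2)\quad\text{for }t\le1/4.
$$

**Globalization.** Take at most $N+2$ fixed points $z_i\in B_{1/8}$, and coefficients $c_i=O^*(1)$ summing to zero. By (9), outside a rare event,
$$
\Big|\sum_ic_if(x+z_i)\Big|^2=a\Big|\sum_ic_iz_i\Big|^2+O^*(w^2).\tag{10}
$$
Let $T_l(x)=16\,(f(x+e_l/16)-f(x))$. For fixed $|u|\le1/16$, equation (10) gives $T_l(x+u)-T_l(x)=O^*(w)$. Apply Lemma 4(iii) to each coordinate. It shows that $T_l(x)$ is within $O^*(w)$ of the $l$-th column of a fixed matrix $T$, outside a rare event.

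For each such $u$, equation (10) also gives, outside a rare event,
$$
f(x+u)-f(x)=\sum_lu_lT_l(x)+O^*(w)=Tu+O^*(w)
$$
and $|f(x+u)-f(x)|=\sqrt a\,|u|+O^*(w)$. All singular values of $T$ are therefore $\sqrt a+O^*(w)$, so $T=\sqrt a\,U+O^*(w)$ for some $U$ with $U^\top U=I$. By Lemma 4(iii) again, $f(x)-Tx$ is within $O^*(w)$ of a constant outside a rare event. Finally, $|x|=O^*(1)$ outside a rare event. ∎

### A.4 Proof of Theorem 1

Let $A'$ be a sufficiently large absolute constant. We may assume $M^{-1/2}\le\alpha^{A'}$, since otherwise (3) and (4) are trivial.

Write $t_{ij}=|x_i-x_j|$, and let $F$ be the distribution function of $t_{12}$. It is $1$-Lipschitz by Lemma 4(i). Given $x_i$ and $x_j$, the rank $r^X_{ij}$ is within $C/M$ of a U-statistic with mean $F(t_{ij})$ and variance at most $C/M$. By Markov's inequality, except with probability $C\alpha$,
$$
\operatorname{mean}|r^X_{ij}-F(t_{ij})|=O^*(M^{-1/2}),\qquad\operatorname{mean}|x_i|^2=O^*(1).\tag{11}
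$$

**Proof of (4).** We may assume $\theta<\pi/2$. Align and rescale $Y$ so that $\operatorname{mean}|x_i-y_i|=O^*(\theta)$. The numbers $F(|y_i-y_j|)$ differ from $r^X_{ij}$ by $O^*(\theta+M^{-1/2})$ on average. Matching two lists in sorted order minimizes their $\ell_1$ distance, so these numbers are at least as close to $r^Y_{ij}$ on average. Now use (2).

**Proof of (3).** Put $\delta=1-\tau+M^{-1/2}$. We may assume $\delta^{1/p}\le\alpha^{A'}$. By (2) and (11),
$$
\operatorname{mean}|r^Y_{ij}-F(t_{ij})|=O^*(\delta).\tag{12}
$$
Let $Q(s)$ be the squared $Y$-distance of rank $\lceil sL\rceil$, with $Q(0)=0$. Rescale $Y$ so that $Q(0.99)=1$. Every further event imposed on $X$ will be the same for all $Y$.

**Step 1: $Q(1-10\alpha)=O^*(1)$.** After a translation, at least $99\%$ of the $y_j$ lie in the unit ball. Call these indices the *core*.

Let $m(x)$ be the median of $|x-x'|$ for $x'\sim\mu$. This is a $1$-Lipschitz function. By Lemma 4(i), each of the events
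$$
|x-x'|\le m(x)-\tfrac14,\qquad|x-x'|\ge m(x)+\tfrac14\tag{13}
$$
has conditional probability at least $1/4$. Call the interval between the $\alpha$ and $1-\alpha$ quantiles of $m(x)$ *central*. Its length is $O^*(1)$. Divide it into intervals with lengths in $[1/16,1/8]$, leaving it whole if it is shorter.

Suppose a $2$-Lipschitz statistic has mass at least $\alpha/4$ on each side of an interval of length at least $1/16$. Applying the Poincaré inequality to the statistic clipped to that interval shows that the interval has mass at least $\alpha^C$. Hence each of our intervals has mass at least $\alpha^C$ under $m(x)$. Likewise, by (13),
$$
F(s)-F(s-\tfrac14)\ge\alpha^C\quad\text{for every central }s.\tag{14}
$$
By Hoeffding's inequality, the following hold except with probability $\alpha$:

- For every $i$, each event in (13) with $x=x_i$ holds for at least $20\%$ of the $x_j$.
- Each interval contains at least $\alpha^CM$ of the values $m(x_i)$.
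- At most $3\alpha M$ of these values are not central.

Call a pair *well ranked* if $|r^Y_{ij}-F(t_{ij})|\le\sqrt\delta$. Call $i$ *good* if $m(x_i)$ is central and at least $99\%$ of its pairs are well ranked. By (12), only a fraction $O^*(\sqrt\delta)$ of indices fail the second condition. So every interval contains a good index, and at most $4\alpha M$ indices are not good.

Let $i,i'$ be good with $m(x_i)\le m(x_{i'})+1/4$. Choose core indices $j,j'$ such that $ij$ and $i'j'$ are well ranked and
$$
t_{ij}\le m(x_i)-\tfrac14,\qquad t_{i'j'}\ge m(x_{i'})+\tfrac14\ge m(x_i).
$$
By (14), $r^Y_{ij}<r^Y_{i'j'}$, and hence $|y_i|\le|y_{i'}|+2$. Start at a good core index and pass through the intervals. This gives $|y_i|=O^*(1)$ for every good $i$, which proves the claim.

**Step 2: a finite family of link functions.** Let $H=Q(1-10\alpha)$ and $\bar Q=\min(Q,H)$. Apply the discrete Hardy–Littlewood weak-type inequality to the increments of $\bar Q$. For all but a fraction $C\alpha$ of the ranks $r$, it gives
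$$
|\bar Q(r)-\bar Q(s)|\le(H/\alpha)\,(|r-s|+1/L)\quad\text{for all }s\in[0,1].
$$
Put $J=\lceil\sqrt M\rceil$. Let $\varphi(t)$ be $\bar Q(\lfloor JF(t)\rfloor/J)$, rounded down to a multiple of $1/J$. By (12) and Markov's inequality,
$$
\big|\,|y_i-y_j|^2-\varphi(t_{ij})\,\big|\le\varepsilon\tag{15}
$$
for all but a fraction $C\alpha$ of pairs. Here $\varepsilon=O^*(\delta)$ can be taken to be a multiple of $1/J$ in $(0,1]$. The pair $(\varphi,\varepsilon)$ belongs to a deterministic family of size $\exp(C\sqrt M\log M)$, all of whose members have $\varphi(0)=0$ and $0\le\varphi=O^*(1)$.

**Step 3: passing to the population.** Put $k=\lceil\alpha^{-1/3}\rceil$. Hoeffding's inequality for U-statistics [20] applies to any fixed event on $k$-tuples. It states that the frequency of the event among tuples of distinct sample points is within $\alpha$ of its probability, except with probability $2\exp(-2\alpha^2\lfloor M/k\rfloor)$. This allows a union bound over our family, with total failure probability at most $\alpha$.

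By (15), all but a fraction $Ck^2\alpha$ of sample $k$-tuples are $\varepsilon$-realizable for the kernel $\varphi(|x-x'|)$. Hence $(\varphi,\varepsilon)$ is *admissible*, meaning that a population $k$-tuple fails to be $\varepsilon$-realizable with probability at most $C\alpha^{1/3}$.

For each admissible pair, draw $k$ fresh points and use the first as $z_0$ in Lemma 3. Choose $\mathbf s$ to maximize the determinant among the first $k-2$ points. By exchangeability, it also maximizes among all $k$ points, except with probability $2n/(k-1)$. So, outside a rare event, $f_{\mathbf s}$ is defined and realizes the last pair with error $Cn^2\varepsilon$.

Fixing a suitable outcome of the first $k-2$ points gives a map $f$ that satisfies the hypothesis of Lemma 5. Let $S$ be the resulting similarity. Both $f$ and $S$ depend only on $(\varphi,\varepsilon)$, and not otherwise on the sample.

**Step 4: returning to the sample.** Apply the same union bound to the exceptional sets of these finitely many maps. Together with (15), it gives
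$$
|f(x_i)-S(x_i)|=O^*(\delta^{1/(2p)}),\qquad|y_i-y_j|^2-|f(x_i)-f(x_j)|^2=O^*(\delta),
$$
outside a rare fraction of indices and of pairs, respectively. The second kernel has rank at most $2n+4$. By Lemma 2, both bounds hold throughout a set of indices $I$ whose complement is a rare fraction.

The centered kernels of $Y_I$ and $f(X)_I$ differ entrywise by $O^*(\delta)$, and their difference has rank at most $2n$. By (1), $\mathcal P(Y_I,f(X)_I)^2=O^*(M\delta)$. The triangle inequality gives
$$
\mathcal P(\sqrt a\,X_I,Y_I)=O^*\big(\sqrt M\,\delta^{1/(2p)}\big).
$$
At least $1\%$ of all pairs have $|y_i-y_j|\ge1$, and $I$ omits fewer than $\min(\eta,10^{-3})M$ indices. Hence $\|\bar Y_I\|_F^2\ge cM$, and (1) proves (3). The total failure probability is $C\alpha\le\eta$. ∎

### A.5 Proof of Theorem 2

From here on, constants may depend on $\mu$, and in this subsection also on $n$. We use the classical harmonic truncation of Schoenberg's radial kernels [16].

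Let $j(t)=\langle\cos(tu_1)\rangle$. For $x\in\mathbb R^N$, consider the function
$$
u\longmapsto\cos(\omega\,x\cdot u)+\sin(\omega\,x\cdot u)
$$
in $L^2(S^{N-1})$, with normalized measure. Two such functions have inner product $j(\omega|x-x'|)$. Let $f_{\omega,q}(x)\in\mathbb R^{d_q}$ be the orthogonal projection onto polynomials of degree at most $q$. For $x,x'\in B_R$, Taylor's theorem gives
$$
0\le2-2j(\omega|x-x'|)-|f_{\omega,q}(x)-f_{\omega,q}(x')|^2\le8\left(\frac{(\omega R)^{q+1}}{(q+1)!}\right)^2.\tag{16}
$$
Take $f=f_{\omega,p}$, padded to width $n$. By analyticity, its sample distances are almost surely distinct.

**Ranks.** A Poincaré inequality implies exponential tails. So for $R=C\log(1/\omega)$ we have $\mu(B_R^c)\le\omega^{4p}$. For small $\omega$, the function $s\mapsto2-2j(\omega\sqrt s)$ has derivative at least $\omega^2/(2N)$ on $[0,4R^2]$. By (16), two pairs inside $B_R$ can change order only if their squared $X$-distances differ by at most $C\omega^{2p}R^{2p+2}$.

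Squared distances have a bounded density. For large $M$, the normalized rank of every pair inside $B_R$ therefore moves by at most $C\omega^{2p}R^{2p+2}$. The other pairs form a fraction at most $3\omega^{4p}$. Thus $1-\rho\le C\omega^{4p}R^{4p+4}$, and (2) gives the bound on $\tau$.

**Shape.** The degree-zero coordinate of $f$ is
$$
j(\omega|x|)=1-\frac{\omega^2|x|^2}{2N}+O(\omega^4|x|^4).
$$
Choose $c$ so that $\mu\{\,||x|^2-\ell(x)|\le c\,\}\le1/10$ for every affine $\ell$. This is possible by Lemma 4(i). These sets are annuli, which form a VC class, so for large $M$ each contains at most $M/8$ sample points. Also, at most $M/8$ points lie outside a sufficiently large fixed ball.

On any set $I$ of at least $M/2$ stimuli, every affine fit to this coordinate consequently has residual norm at least $c\omega^2\sqrt M$. Since $f$ is $\sqrt2\,\omega$-Lipschitz, $\|\bar Y_I\|_F\le C\omega\sqrt M$. By (1), $\theta(X_I,Y_I)\ge c\omega$. ∎

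### A.6 Proof of Theorem 3

**Part (a).** Put $\eta=1/(2\log M)$. A fixed nondegenerate Gaussian is $\kappa$-regular with $\kappa$ constant.

For a convex body $\Omega$, normalize so that $B_1\subset\Omega$. Put $s=\eta/(8N)$ and $\sigma=s/(\sqrt N+2\sqrt{\log M})$. Let $\mu'$ be the uniform law on $(1-s)\Omega$ convolved with $\mathcal N(0,\sigma^2I)$. The uniform law on a convex body has Poincaré constant at most its squared diameter [21]. So $\mu'$ is $\kappa$-regular with $\kappa\le(\log M)^C$.

We have $\mu'(\Omega^c)\le M^{-2}$, and the uniform law on $\Omega$ dominates $(1-\eta/8)\,\mu'|_\Omega$. We can therefore couple $X$ with an independent and identically distributed sample of size $\lceil(1-\eta)M\rceil$ from $\mu'$, so that $X$ contains it with probability tending to one. The condition $\tau=1$ passes to this subsample.

In either case, apply Theorem 1 with $n=\lfloor c\,n_M\rfloor$. It gives
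$$
\theta_{1/\log M}(X,Y)\le(\log M)^CM^{-1/(4p)}.
$$
Since $d_p\ge p^{N-1}/(N-1)!$, we have $p\le Cc^{1/(N-1)}\log M/\log\log M$. A sufficiently small $c$ makes the bound at most $1/\log M$.

**Part (b).** With probability tending to one, all $|x_i|\le C\sqrt{\log M}$, and any two squared $X$-distances differ by at least $M^{-5}$. For the second claim, take two distinct pairs and condition on every point except one that belongs to only one of them. The bounded density of squared distances gives failure probability $O(M^{-5})$. Now sum over at most $M^4$ choices.

Fix a small $\beta>0$. For a standard Gaussian vector $\xi$,
$$
\mathbb E\,j(b|\xi|\sqrt s)=e^{-b^2s/2}.
$$
The function $s\mapsto j(\omega\sqrt s)$ and its derivative lie in $C_0[0,\infty)$, with norms at most $1$ and $\omega^2$. By the law of large numbers in this Banach space, there is a finite average $k(s)=m^{-1}\sum_{l=1}^mj(\omega_l\sqrt s)$ such that
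$$
|k(s)-e^{-b^2s/2}|\le\beta\quad\text{and}\quad k'(s)\le\beta^2/4\qquad\text{for all }s\ge0.
$$
Take $b$ large enough that $\mathbb E\,k(|x-x'|^2)^2\le4\beta^2$. None of these choices depends on $M$.

Let $q=\lceil6\log M/\log\log M\rceil$, and define
$$
\Phi(x)=m^{-1/2}\big(f_{\omega_l,q}(x)\big)_{l\le m},\qquad y_i=\big(\beta x_i,\ \Phi(x_i)\big).
$$
The width is $N+md_q\le C_\beta n_M$. By (16),
$$
|y_i-y_j|^2=\beta^2t_{ij}^2+2-2k(t_{ij}^2)+O\big(M^{-6+o(1)}\big).
$$
The main term has derivative at least $\beta^2/2$ in $t_{ij}^2$. So the error cannot reverse any gap, and $\tau=1$.

Finally, the Gram matrix $\Gamma$ of the vectors $\Phi(x_i)$ has entries $k(t_{ij}^2)+o(1)$. With probability tending to one, $\|\Gamma\|_F\le3\beta M$ and $\|X\|_F^2\le CM$. For every $I$ with $|I|\ge M/2$, we then have
$$
\|\bar Y_I\|_F^2\ge(1-o(1))|I|-3\beta M\ge M/4
$$
and
$$
\|\bar X_I^\top\bar Y_I\|_*\le\beta\|\bar X_I\|_F^2+\sqrt{3N\beta M}\,\|\bar X_I\|_F.
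$$
Hence $\cos\theta(X_I,Y_I)\le C\sqrt\beta$. Choosing $\beta$ small in terms of $\varepsilon$ completes the proof. ∎
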